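# An unbounded gap between classical and quantum PAC-Bayesian bounds for quantum models

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian bounds certify a trained quantum model through the divergence between two probability distributions over its parameters. Recent bounds of this kind are governed by the Frobenius distance of the learned channels from the maximally depolarizing channel, but it has not been known how good such certificates can be. We determine their optimal sample complexity, up to logarithmic factors, for a data re-uploading model with a trainable state-preparation layer on $n$ qubits, $K$ outputs and squared Frobenius distance $B$. Over all parameterizations, priors and posteriors, the optimum is $\kappa=\min\{KB,\sqrt{K2^n}\}$. It drops to $\sqrt\kappa$ if the prior may depend on the data distribution. If prior and posterior are instead density operators, $\Theta(\ln B)$ examples suffice, which is optimal for any method. The gap is exponential for binary classification. When several outputs may be correct it is unbounded: a quantum prior needs a constant number of examples, while every classical prior needs $2^{n/2}/\mathrm{poly}(n)$.

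## I. Introduction

Generalization guarantees in *quantum machine learning* (QML) are most often obtained by counting trainable gates [1]. Such guarantees say little about overparameterized models, and the ability of quantum models to fit random labels has prompted a search for bounds that depend on the learned solution [2]. The PAC-Bayesian framework is a natural candidate [3–5]. Rodriguez-Grasa et al. [6] brought it to layered quantum channels. Their central complexity term is the squared Frobenius distance $\|W\|_F^2$ between a learned layer and the maximally depolarizing channel, and they propose looking for better channel representations and a wider range of PAC-Bayesian bounds. Posteriors shaped by the Fisher information have since been studied [7].

These approaches all place a *classical* probability distribution on a *quantum* model. In this work, we ask what that choice costs after everything else has been optimized. We answer this for a basic member of the re-uploading class of Ref. [6]. For binary classification, $\|W\|_F^2$ is the best dimension-free complexity that a fixed classical prior can deliver, although the true sample complexity is its logarithm. With many outputs, classical certificates can need exponentially many examples even at constant distance from the depolarizing channel. Both losses disappear when the prior is a density operator.

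Earlier limitations of PAC-Bayes concern one-dimensional thresholds [8]. Feldman, Kornowski and Lyu [9] prove information lower bounds for cluster identification, and our passage to distribution-dependent priors follows their use of a Gaussian sufficient statistic. Fixed priors are related to one-way communication through the reduction of Feldman and Xiao [10]. In this way, the $\Omega(2^{n/2})$ bound for Boolean hidden matching [11] gives our fixed-prior result for $K=2$ and unrestricted states. In terms of $B$, it yields only $\sqrt B$. Related communication results are Montanaro's $\Omega(2^n)$ bound for sampling from pure states [12] and a recent exponential separation with shared entanglement [13]. Our main contribution is a lower bound that holds for highly mixed states, scales correctly with the number of outputs, and survives distribution-dependent priors.

The matching upper bounds adapt known classical simulations of quantum measurements [14, 15]. The quantum inequality is a short combination of Catoni's argument [4] with Lieb's concavity theorem, used as in Ref. [16]. Quantum relative entropies have previously appeared in state learning [17] and in generalization bounds for quantum data [18].

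## II. Preliminaries

We first fix the learning task and the model, and then define what it means for a PAC-Bayesian bound to succeed. Throughout, $d=2^n$, $\|\cdot\|$ is the operator norm, and $c,C>0$ are absolute constants that may change between occurrences.

### A. Learning setup

An example $z=(x,Y)$ consists of an input $x$ and a set $Y\subseteq\{1,\dots,K\}$ of correct outputs. Classification is the case $|Y|=1$. Larger sets describe search and retrieval tasks with several valid answers.

A predictor $h$ maps each input to a probability vector $h(x)$ and incurs the loss $\sum_{k\notin Y}h(x)[k]$. We write $L(h)$ for its expected loss under a distribution $\mathcal D$, and $\hat L(h)$ for its average loss on a sample $S\sim\mathcal D^N$.

### B. Representation of the quantum model

The trainable layer is the dissipative channel $\phi_\rho(\cdot)=\mathrm{Tr}(\cdot)\rho$ on $n$ qubits. It is followed by an input-dependent channel and a measurement. This is a re-uploading model in the sense of Ref. [6], also known as a flipped model [19]. We identify an input $x$ with the POVM $(E_1,\dots,E_K)$ that it induces, and allow all POVMs. The model and its loss are
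$$f_\rho(x)[k]=\mathrm{Tr}(E_k\rho),\qquad L(\rho)=\mathbb E_z\,\mathrm{Tr}(\ell_z\rho),\qquad \ell_z=\sum_{k\notin Y}E_k .$$

Let $W$ be the Pauli transfer matrix of $\phi_\rho$ minus that of the maximally depolarizing channel. Its nonzero entries are the nontrivial Pauli expectation values of $\rho$. With $D(\rho\|\sigma)=\mathrm{Tr}\,\rho(\ln\rho-\ln\sigma)$, we have
$$\|W\|_F^2=d\,\mathrm{Tr}\rho^2-1,\qquad D(\rho\|\mathbb I/d)\le\ln(1+\|W\|_F^2),\tag{1}$$
where the second relation is Jensen's inequality. We call $\mathcal D$ *admissible* if some state with $\|W\|_F^2\le B$ has $L(\rho)\le10^{-3}$.

### C. PAC-Bayesian framework

Let $\mathcal H$ be any measurable space of predictors, with jointly measurable evaluation. Its elements need not be quantum models. For a distribution $Q$ on $\mathcal H$, let $L(Q)$ and $\hat L(Q)$ be the averaged losses.

**Lemma 1 (Classical PAC-Bayes bound [4]).** *Let $P$ be a prior that does not depend on $S$, and let $t,\delta>0$. With probability at least $1-\delta$, all posteriors $Q$ satisfy*
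$$(1-e^{-t})L(Q)\le t\hat L(Q)+\frac{\mathrm{KL}(Q\|P)+\ln(1/\delta)}{N}.$$

In particular, with probability at least $0.95$, the risk is at most the *certificate*
$$\mathsf C=2\hat L(Q)+\frac{2\,(\mathrm{KL}(Q\|P)+3)}{N}.\tag{2}$$

A classical learner is a Markov kernel $S\mapsto Q_S$ into some $\mathcal H$. It *succeeds* if $\Pr[\mathsf C\le1/3]\ge1/2$ for every admissible $\mathcal D$. Let $N_{\rm fix}$ be the least sample size at which some learner succeeds with a single prior. Define $N_{\rm dist}$ in the same way, but let the prior depend on $\mathcal D$. The learner itself sees only $S$. The form of Eq. (2) is not essential, since our lower bounds concern the risk and the divergence directly.

## III. Results

We begin with a PAC-Bayes inequality for density operators. We then bound what classical priors can achieve, from below and from above, and compare the resulting sample complexities.

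### A. PAC-Bayes generalization bound with a quantum prior

**Theorem 2 (Quantum PAC-Bayes bound).** *Let $\sigma$ be a full-rank state that does not depend on $S$, and let $t,\delta>0$. With probability at least $1-\delta$, all states $\rho$ satisfy*
$$(1-e^{-t})L(\rho)\le t\hat L(\rho)+\frac{D(\rho\|\sigma)+\ln(1/\delta)}{N}.$$

The proof is in Appendix A. The trained state serves as its own posterior, so no perturbation analysis is needed. The theorem also covers circuits in which several trainable state preparations alternate with arbitrary input-dependent channels. There $\rho=\bigotimes_j\rho_j$, and Eq. (1) bounds the complexity by $\sum_j\ln(1+\|W_j\|_F^2)$.

We define $N_{\rm q}$ as we defined $N_{\rm fix}$, with a learner $S\mapsto\rho_S$ and with $D(\rho_S\|\mathbb I/d)$ in place of the KL divergence.

### B. Limits of classical PAC-Bayes bounds

From now on, $2\le K\le d$ and $B_0\le B\le d$, where $B_0$ is a sufficiently large absolute constant. We set
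$$\kappa=\min\{KB,\sqrt{Kd}\},\qquad \kappa_*=\kappa/\ln^3K .$$

**Theorem 3 (Lower bound for all classical priors and posteriors).**

*(i) For every $\mathcal H$ and every prior $P$, there is an admissible $\mathcal D$ such that every $Q$ with $L(Q)\le1/3$ has $\mathrm{KL}(Q\|P)\ge c\kappa_*$.*

*(ii) For every classical learner, every $N\ge1$ and every $\Lambda\ge0$, there is an admissible $\mathcal D$ such that every prior $P$ satisfies*
$$\Pr_S\big[L(Q_S)\le\tfrac13\ \text{ and }\ \mathrm{KL}(Q_S\|P)\le\Lambda\big]\le C\exp\big(10\Lambda-c\kappa_*/N\big).$$

*For $K=2$, these distributions are ordinary binary classification tasks.*

*Proof sketch.* In Section V we construct a Gaussian family of tasks, most of which are admissible. Any single predictor is useful on at most an $e^{-c\kappa_*}$ fraction of them. A fixed prior therefore puts little mass on the predictors that are useful for a typical task, which gives (i). For (ii), the sample depends on the task only through a copy of it with correlation $1-\Theta(1/N)$. Gaussian hypercontractivity then forces a useful predictor to carry about $\kappa_*/N$ nats of information on the noise in that copy. A prior that knows only the task cannot anticipate this noise. The full proof is in Appendices B and C. ∎

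Margin bounds, including the lemma from Ref. [5] on which Ref. [6] rests, are subject to this limitation. Their proof produces a posterior over classifiers that obeys the same risk bound and has a KL divergence of the same order. Our next result shows that Theorem 3 is essentially tight.

**Theorem 4 (Matching classical certificates).** *There is a classical learner with $\mathbb E\hat L(Q_S)\le4\cdot10^{-3}$ for every admissible $\mathcal D$, together with a fixed prior $P$ and distribution-dependent priors $P_{\mathcal D}$, such that*
$$\mathrm{KL}(Q_S\|P)\le C\kappa,\qquad \mathbb E\,\mathrm{KL}(Q_S\|P_{\mathcal D})\le\frac{C\kappa\ln^2B}{N}.$$

The learner adds Gaussian noise to an entropy-regularized state or to its square root. Details are in Appendix D.

### C. Sample complexity of PAC-Bayesian certificates

**Corollary 5 (Quantum versus classical priors).** *We have*
$$N_{\rm q}=\Theta(\ln B),\qquad c\sqrt{\kappa_*}\le N_{\rm dist}\le C\sqrt\kappa\,\ln B,\qquad c\kappa_*\le N_{\rm fix}\le C\kappa .$$

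The deduction is in Appendix E. Two regimes are of particular interest.

| Regime | $N_{\rm q}$ | $N_{\rm dist}$ | $N_{\rm fix}$ |
|---|---|---|---|
| $K=2$, $d\ge B^2$ | $\Theta(\ln B)$ | $\widetilde\Theta(\sqrt B)$ | $\Theta(B)$ |
| $K=2^n$, $B=B_0$ | $\Theta(1)$ | $\widetilde\Theta(2^{n/2})$ | $\widetilde\Theta(2^n)$ |

**Application to binary classification.** With a fixed classical prior, no change of representation can replace $\|W\|_F^2$ by a dimension-free term that grows more slowly. For our model this term is also sufficient, without the sparsity factors of Ref. [6]. It nevertheless overestimates the required amount of data exponentially.

**Application to full readout.** When all $n$ qubits are measured and several outcomes are correct, a layer at constant distance from the depolarizing channel can be certified from a constant number of examples. Every classical certificate needs exponentially many, even if its prior knows the data distribution.

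## IV. Discussion

Our results support the proposal of Ref. [6] that distance from the maximally depolarizing channel controls generalization. For the model studied here, they show that this distance should be measured by the quantum relative entropy. A probability distribution over predictors pays the exponential of that quantity, multiplied by the number of outputs, until the dimension caps the cost. Other quantum priors cannot widen this gap when it is measured by the Rényi divergence of order two (Appendix D).

The scope of the results is as follows.

- The lower bounds pass to every model class that contains ours. Theorem 2, however, does not cover arbitrary trainable channels acting on input-dependent states.
- The lower bounds concern distributions over predictors. They do not restrict hold-out estimates, priors trained on part of the sample, or Rademacher analyses of the loss.
- The factor $K$ requires set-valued labels. With one correct label per input, the binary rates hold for every $K$ (Appendix D).
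- The hard tasks use circuits of size $\mathrm{poly}(d)$, and $d$ of order $KB^2$ suffices. They lie in the overparameterized regime, where gate counting [1] is uninformative.

We have not optimized constants or logarithmic factors. It remains open which wider families of trainable channels admit quantum priors with a comparable advantage.

## V. Methods

### A. A Gaussian family of learning tasks

We first replace $K$ by the largest power of two not exceeding $\min\{K,d/2\}$. Unused outputs have zero effects and are never correct. This reduces $\kappa_*$ by at most a factor of two. Set
$$\eta=10^{-3},\quad\lambda=\sqrt{1-\eta^2},\quad m=d/2,\quad s=\lfloor\eta^2m/4\rfloor,\quad r=\lceil54d/B\rceil .$$
Since $d\ge B\ge B_0$, we have $r\le55d/B\le s$. Split $\mathbb R^m$ into $K/2$ coordinate blocks of even dimension $b=d/K$, with projectors $\Pi_k$. The outputs are the pairs $(k,\pm)$.

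A task is indexed by $\theta=(\Theta,G)\in\mathbb R^{m\times s}\times\mathbb R^{s\times r}$. Let $\mu$ be the standard Gaussian measure on this space. An example from $\mathcal D_\theta$ is generated as follows, using fresh standard Gaussian matrices $\Xi_1,\Xi_2,\Xi$.

1. Form the noisy copy $\Theta'=\lambda\Theta+\eta\Xi_1$ and $G'=\lambda G+\eta\Xi_2$.
2. Let $T$ project onto the column span of $G'$, and put $X=\Theta'T+\Xi(\mathbb I-T)$.
3. Draw a Haar-random $U\in O(m)$ and uniform signs $y_1,\dots,y_{K/2}$. Put $Z=\sum_ky_k\Pi_kUX$.
4. Let $\hat Z=Z(Z^{\mathsf T}Z)^{-1/2}$. The input is the POVM
$$E_{k,\pm}=A_{k,\pm}^{\mathsf T}A_{k,\pm},\qquad A_{k,\pm}=\tfrac1{\sqrt2}\,\Pi_k\begin{pmatrix}U&\pm\hat Z\end{pmatrix},$$
and the label is $Y=\{(k,y_k):k\le K/2\}$.

These effects sum to the identity on $\mathbb C^{m+s}\subset\mathbb C^d$. We add the projector onto the complement to the first effect. In words, a predictor must choose one block and name its hidden sign. We write $L_\theta$ for the risk under $\mathcal D_\theta$.

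### B. Quantum and classical solutions

**Lemma 6 (Most tasks are admissible).** *There is a compact set $\mathcal G$ with $\mu(\mathcal G)\ge1/2$ such that $\mathcal D_\theta$ is admissible for all $\theta\in\mathcal G$.*

**Lemma 7 (Each predictor solves few tasks).** *There is $R\ge c\kappa_*$ such that every predictor $h$ satisfies*
$$\mu\{\theta:L_\theta(h)\le2/5\}\le e^{-R}.$$

*Proof sketch.* For Lemma 6, a state whose two branches encode $\Theta G$ and $G$ interferes with the correct sign in every block.

For Lemma 7, condition on a set of tasks of measure $e^{-R}$. The projector $T$ is hidden, so the logarithmic density of $X$ acquires a squared gradient of order only $R(r+R)/d$. The sign of a block can be reversed by a continuous rotation inside that block. Since $U$ is random, this rotation sees a $1/K$ fraction of the squared gradient. If $R(r+R)\ll Kd/\ln^3K$, both signs therefore remain almost equally likely in every block. The full proofs are in Appendix B. ∎

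# Supplementary Material

## Appendix A: The quantum PAC-Bayes bound

*Proof of Theorem 2.* Let $\bar\ell=\mathbb E\ell_z$ and $a=1-e^{-t}$. Since $0\le\ell_z\le\mathbb I$, we have $e^{-t\ell_z}\le\mathbb I-a\ell_z$. Operator monotonicity of the logarithm gives
$$\ln\mathbb Ee^{-t\ell_z}\le\ln(\mathbb I-a\bar\ell)\le-a\bar\ell .$$
Lieb's theorem [16] states that $A\mapsto\mathrm{Tr}\exp(H+\ln A)$ is concave on positive definite matrices, for every Hermitian $H$. Applying Jensen's inequality to one example at a time yields
$$\mathbb E\,\mathrm{Tr}\exp\Big(\ln\sigma+aN\bar\ell-t\sum_i\ell_{z_i}\Big)\le\mathrm{Tr}\exp\big(\ln\sigma+aN\bar\ell+N\ln\mathbb Ee^{-t\ell_z}\big)\le1 .$$
By Markov's inequality, the trace on the left is at most $1/\delta$ with probability at least $1-\delta$. The claim follows from the Gibbs variational inequality $\mathrm{Tr}(\rho H)-D(\rho\|\sigma)\le\ln\mathrm{Tr}\exp(\ln\sigma+H)$. ∎

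## Appendix B: Properties of the Gaussian tasks

We use two standard facts. First, the singular values of a standard Gaussian $m\times s$ matrix with $s\le m$ lie within $\sqrt s+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$ [20]. Second, let $T$ be a uniformly random rank-$r$ projector on $\mathbb R^s$ and $v$ a unit vector. Then $|Tv|^2$ is beta distributed, and
$$\mathbb E|Tv|^{2j}=\prod_{i=0}^{j-1}\frac{r+2i}{s+2i}\le\Big(\frac{r+2j-2}{s}\Big)^j.\tag{B1}$$

### B.1 Proof of Lemma 6

Define
$$V=\begin{pmatrix}\Theta G/\sqrt m\\G\end{pmatrix},\qquad\rho_\theta=\frac{VV^{\mathsf T}}{\|V\|_F^2}.$$
Draw $\theta\sim\mu$ and one example. By the singular value bound and Chebyshev's inequality, the following hold with probability tending to one as $d\to\infty$, uniformly in $r$:

- The singular values of $\Theta/\sqrt m$ and $X/\sqrt m$ lie in $[1-\eta,1+\eta]$.
- $\|\Theta'-\Theta\|\le3\eta\sqrt m$ and $\|\Xi-\Theta'\|\le3\sqrt m$.
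- $\|G\|\le3\sqrt s$, $\|G\|_F^2\ge sr/2$ and $\|G'-G\|_F\le3\eta\|G\|_F$.

Here we used that $X$ is standard Gaussian and that the entries of $\Theta'-\Theta$ and $G'-G$ have variance at most $2\eta^2$.

On this event, $\|\rho_\theta\|\le3\|G\|^2/\|G\|_F^2\le54/r$, so $\|W\|_F^2\le B$. Since $(\mathbb I-T)G'=0$,
$$(X-\Theta)G=(\Theta'-\Theta)G+(\Xi-\Theta')(\mathbb I-T)(G-G').$$
This matrix has Frobenius norm at most $12\eta\sqrt m\|G\|_F$. The isometry $\hat X=X(X^{\mathsf T}X)^{-1/2}$ satisfies $\|\hat X-X/\sqrt m\|\le\eta$ and $\Pi_k\hat Z=y_k\Pi_kU\hat X$. The loss is therefore
$$\sum_k\frac{\|A_{k,-y_k}V\|_F^2}{\|V\|_F^2}=\frac{\|\Theta G/\sqrt m-\hat XG\|_F^2}{2\|V\|_F^2}\le\frac{(13\eta)^2}{2}.$$
For large $B_0$, this gives $\mathbb E_\mu L_\theta(\rho_\theta)\le10^{-4}$. By Markov's inequality, $\rho_\theta$ witnesses admissibility on a set of measure at least $3/4$. Take a compact subset of measure at least $1/2$. ∎

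### B.2 Proof of Lemma 7

Let $q=2\lceil\ln K\rceil+4$. Let $R$ be the largest even integer not exceeding $c_0\kappa_*$, where the small constant $c_0$ is fixed below, independently of $B_0$. We have $K\le\kappa\le d$ and $\kappa\ge\sqrt{B_0}$. Taking $B_0$ large thus ensures $2q\le R\le d$ and $R\ge c_0\kappa_*/2$.

Suppose that $\mathcal A=\{\theta:L_\theta(h)\le2/5\}$ has measure greater than $e^{-R}$. Let $\mathbb P_0$ be the joint law of $\theta\sim\mu$ and all variables used to generate one example. Let $\mathbb P_1$ be $\mathbb P_0$ conditioned on $\theta\in\mathcal A$. We show that $h$ has loss greater than $2/5$ under $\mathbb P_1$, which is a contradiction.

Every random variable $F$ satisfies
$$\|F\|_{L^{2q}(\mathbb P_1)}\le\|F\|_{L^R(\mathbb P_1)}\le e\,\|F\|_{L^R(\mathbb P_0)}.\tag{B2}$$

**Step 1: The density of $X$ has a small gradient.** Under $\mathbb P_0$, the matrix $X$ is standard Gaussian conditionally on $T$. The matrix $\Gamma=(\Theta-\lambda\Theta')/\eta$ is standard Gaussian and independent of $(\Theta',\Xi,T)$. Hence $X$, $T$ and $\Gamma$ are independent under $\mathbb P_0$.

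Under either measure, the law of $X$ given $(\theta,T)$ has the density
$$w(X)=\eta^{-mr}\exp\Big(-\frac{\|(X-\lambda\Theta)T\|_F^2}{2\eta^2}+\frac{\|XT\|_F^2}{2}\Big)$$
relative to the standard Gaussian measure. Since $XT=\Theta'T$,
$$\nabla\ln w(X)=\frac\lambda{\eta^2}(\Theta-\lambda X)T=\frac\lambda\eta\,\Gamma T .$$

Let $f$ be the average of $w$ over $(\theta,T)$ under $\mathbb P_1$. It is smooth and positive, because the Gaussian densities being mixed have uniformly bounded derivatives. As $(U,y)$ is independent of $(\theta,X)$, the law of $(X,U,y)$ under $\mathbb P_1$ has density $f(X)$ relative to its law under $\mathbb P_0$. Bayes' rule gives
$$\nabla\ln f(X)=\frac\lambda\eta\,\mathbb E_1[\Gamma T\mid X].$$

Let $g(X)=\|\nabla\ln f(X)\|_F$. Let $v(X)$ be the normalized gradient, or any fixed unit matrix where the gradient vanishes. Then $g=(\lambda/\eta)\,\mathbb E_1[\langle vT,\Gamma\rangle\mid X]$. Conditional Jensen, Eq. (B2) and independence under $\mathbb P_0$ give
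$$\|g\|_{L^{2q}(\mathbb P_1)}\le\frac e\eta\,\|\langle vT,\Gamma\rangle\|_{L^R(\mathbb P_0)}\le\frac e\eta\sqrt R\;\big\|\,\|vT\|_F\big\|_{L^R(\mathbb P_0)}\le C\sqrt{\frac{R(r+R)}{d}}.\tag{B3}$$
For the last step, condition on $X$ and write $\|vT\|_F^2$ as a sum over the rows of $v$. Then apply the triangle inequality in $L^{R/2}$, Eq. (B1) and $s\ge cd$.

The singular value bound, Eq. (B2) and $R\le d$ also give
$$\big\|\,\|X\|\,\big\|_{L^{2q}(\mathbb P_1)}\le C\sqrt d.\tag{B4}$$

**Step 2: One block sees little of the gradient.** Pair up the coordinates of block $k$ and set $J_k=\sum_i(e_{2i-1}e_{2i}^{\mathsf T}-e_{2i}e_{2i-1}^{\mathsf T})$, summing over these $b/2$ pairs. Then $e^{tJ_k}$ is orthogonal and $e^{\pi J_k}=\mathbb I-2\Pi_k$. Define
$$\psi_k(X,U)=\langle\nabla\ln f(X),\,U^{\mathsf T}J_kUX\rangle .$$

Fix $X$, and put $M=X(\nabla\ln f(X))^{\mathsf T}$ and $u_i=U^{\mathsf T}e_i$. Then
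$$\psi_k=\sum_i\zeta_i,\qquad\zeta_i=u_{2i}^{\mathsf T}(M-M^{\mathsf T})u_{2i-1}.$$
Given $u_{2i-1}$, the vector $u_{2i}$ is uniform on the unit sphere of its orthogonal complement. Apply the rank-one case of Eq. (B1) first to $u_{2i}$ and then, row by row, to $u_{2i-1}$. This gives
$$\|\zeta_i\|_{L^q(U)}\le\sqrt{\frac q{m-1}}\sqrt{\frac qm}\;2\|M\|_F .$$

Haar measure is invariant under independent sign changes of the vectors $u_{2i}$. We may therefore attach independent random signs to the $\zeta_i$. Khintchine's inequality and the triangle inequality in $L^{q/2}$ give
$$\|\psi_k\|_{L^q(U)}\le\sqrt q\,\Big(\sum_i\|\zeta_i\|_{L^q(U)}^2\Big)^{1/2}\le\frac{Cq^{3/2}\sqrt b}{m}\,\|X\|\,g(X).$$
Under $\mathbb P_1$, the matrix $U$ is still Haar distributed and independent of $X$. Hölder's inequality and Eqs. (B3) and (B4) now yield
$$\|\psi_k\|_{L^q(\mathbb P_1)}\le C\sqrt{\frac{q^3R(r+R)}{Kd}}\le\frac1{10\pi e}.\tag{B5}$$
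The last inequality holds for small enough $c_0$, because $q\le C\ln K$, $r\le55d/B$ and $R\le c_0\min\{KB,\sqrt{Kd}\}/\ln^3K$.

**Step 3: Reversing a block barely changes the density.** Let $X_t^k=U^{\mathsf T}e^{tJ_k}UX$, so that $\frac{\mathrm d}{\mathrm dt}\ln f(X_t^k)=\psi_k(X_t^k,U)$. Let $\mathcal B_k$ be the event that $|\ln f(X_t^k)-\ln f(X)|$ reaches $1/10$ for some $t\in[0,\pi]$, and let $t_*$ be the first such time.

On $\mathcal B_k$, Hölder's inequality gives
$$10^{-q}\le\pi^{q-1}\int_0^{t_*}|\psi_k(X_t^k,U)|^q\,\mathrm dt .$$
Moreover, $f(X)\le e^{1/10}f(X_t^k)$ for $t\le t_*$. Therefore
$$f(X)\mathbf 1_{\mathcal B_k}\le e^{1/10}10^q\pi^{q-1}\int_0^\pi f(X_t^k)\,|\psi_k(X_t^k,U)|^q\,\mathrm dt .$$
Under $\mathbb P_0$, the pair $(X_t^k,U)$ has the same law as $(X,U)$ for each $t$. Taking expectations and using Eq. (B5), we find
$$\mathbb P_1(\mathcal B_k)\le e^{1/10}(10\pi)^q\,\mathbb E_1|\psi_k|^q\le e^{1/10-q}.$$
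By the choice of $q$, we have $\sum_k\mathbb P_1(\mathcal B_k)\le1/100$.

**Step 4: Pairing right and wrong answers.** The input is a function of $(U,Z)$. Replacing $X$ by $X_\pi^k$ and $y_k$ by $-y_k$ leaves $(U,Z)$ unchanged and preserves the law of $(X,U,y)$ under $\mathbb P_0$. The loss $\varepsilon$ of $h$ under $\mathbb P_1$ thus satisfies
$$\begin{aligned}\varepsilon&\ge\sum_k\mathbb E_0\big[f(X)\,h(x)[k,-y_k]\big]=\sum_k\mathbb E_0\big[f(X_\pi^k)\,h(x)[k,y_k]\big]\\&\ge e^{-1/10}\sum_k\mathbb E_1\big[\mathbf 1_{\mathcal B_k^c}\,h(x)[k,y_k]\big]\ge0.9\,(0.99-\varepsilon).\end{aligned}$$
Hence $\varepsilon>0.46$, which is the required contradiction. ∎

## Appendix C: Lower bounds for classical priors

### C.1 Fixed priors

*Proof of Theorem 3(i).* Let $\mathcal H_\theta=\{h:L_\theta(h)\le2/5\}$. Lemma 7 and Fubini's theorem give $\mathbb E_\mu P(\mathcal H_\theta)\le e^{-R}$. Some $\theta\in\mathcal G$ therefore has $P(\mathcal H_\theta)\le2e^{-R}$.

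If $L_\theta(Q)\le1/3$, Markov's inequality gives $Q(\mathcal H_\theta)\ge1/6$. By data processing,
$$\mathrm{KL}(Q\|P)\ge Q(\mathcal H_\theta)\ln\frac1{P(\mathcal H_\theta)}-\ln2\ge\frac R6-1\ge\frac R{12},$$
where we used $R\ge2q\ge12$. ∎

### C.2 Distribution-dependent priors

*Proof of Theorem 3(ii).* Suppose that every $\theta\in\mathcal G$ has a prior $P_\theta$ for which the event in the theorem has probability at least $p>0$. It suffices to prove
$$p\le40\exp\Big(10(\Lambda+1)-\frac{\eta^2R}{8N}\Big).\tag{C1}$$

**Reduction to finitely many predictors.** The distribution $\mathcal D_\theta$ is the image of $\mathcal N(\lambda\theta,\eta^2\mathbb I)$ under a fixed kernel. The functions $\theta\mapsto L_\theta(h)$ are therefore uniformly Lipschitz. By the Arzelà–Ascoli theorem, finitely many predictors approximate all of these functions within $1/100$ on $\mathcal G$.

Round each predictor to the first such representative. This does not increase any KL divergence. We may thus assume that $\mathcal H$ is finite, at the price of replacing $1/3$ by $1/3+1/100$.

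**A sufficient statistic.** Let $\bar\theta$ be the mean of the $N$ noisy copies used to generate $S$, and put $\omega=\bar\theta/\sqrt{\lambda^2+\eta^2/N}$. The law of $S$ given $\omega$ does not depend on $\theta$. For $\theta\sim\mu$, the vectors $\theta$ and $\omega$ are standard Gaussian with coordinatewise correlation
$$\varrho=\frac{\lambda}{\sqrt{\lambda^2+\eta^2/N}},\qquad1-\varrho\ge\frac{1-\varrho^2}{2}\ge\frac{\eta^2}{2N}.$$
Draw $h\sim Q_S$. Write $Q_\omega$ for its law given $\omega$, $\bar Q_\theta$ for its law given $\theta$, and $\nu$ for its unconditional law.

**Eliminating the prior.** Fix $\theta\in\mathcal G$. On the assumed event, $Q_S(\mathcal H_\theta)\ge1/8$ by Markov's inequality. The positive part of $\ln(Q_S/P_\theta)$ has $Q_S$-mean at most $\Lambda+1$, so it exceeds $40(\Lambda+1)$ with probability at most $1/40$. With probability at least $p/10$, we therefore have
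$$h\in\mathcal H_\theta\quad\text{and}\quad Q_S(h)\le e^{40(\Lambda+1)}P_\theta(h).$$

For any two distributions $Q,Q'$, we have $Q\{h:Q'(h)>\tau Q(h)\}\le1/\tau$. Take $\tau=40/p$. Each of the events $Q_\omega(h)>\tau Q_S(h)$ and $P_\theta(h)>\tau\bar Q_\theta(h)$ then has probability at most $p/40$. With $A=\tau^2e^{40(\Lambda+1)}$, it follows that
$$\Pr\big[h\in\mathcal H_\theta,\ Q_\omega(h)\le A\,\bar Q_\theta(h)\big]\ge p/20 .$$

This statement no longer involves $P_\theta$, and we may average it over $\theta\in\mathcal G$. For $\nu(h)>0$, put $u_h(\omega)=Q_\omega(h)/\nu(h)$ and $v_h(\theta)=\bar Q_\theta(h)/\nu(h)$. Both functions have Gaussian mean one. With $\mathcal A_h=\{\theta:L_\theta(h)\le2/5\}$, we obtain
$$\frac p{40}\le\sum_h\nu(h)\,\mathbb E\big[u_h(\omega)\,\mathbf 1\{u_h(\omega)\le Av_h(\theta)\}\,\mathbf 1_{\mathcal A_h}(\theta)\big].\tag{C2}$$

**Hypercontractivity.** Nelson's inequality [21], in its two-function form, states that $\mathbb E[F(\omega)H(\theta)]\le\|F\|_{1+\varrho}\|H\|_{1+\varrho}$. Let $\alpha=1/(1+\varrho)\ge1/2$. On the event in Eq. (C2), we have $u_h\le u_h^\alpha(Av_h)^{1-\alpha}$. Each expectation there is thus at most
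$$A^{1-\alpha}\,(\mathbb Eu_h)^\alpha\big(\mathbb E[v_h^{\varrho}\mathbf 1_{\mathcal A_h}]\big)^\alpha\le A^{1/2}\mu(\mathcal A_h)^{\alpha(1-\varrho)}\le A^{1/2}e^{-\eta^2R/(4N)},$$
by Hölder's inequality and Lemma 7. Substituting $A^{1/2}=(40/p)e^{20(\Lambda+1)}$ proves Eq. (C1). ∎

## Appendix D: Upper bounds for classical priors

*Proof of Theorem 4.* We construct a state that is stable under changes of the sample, in the spirit of Ref. [22], and then randomize it in two ways.

**A stable state.** Let $B'=2001B$, and let $\mathcal K$ be the set of states with $\rho\le B'\mathbb I/d$. Consider a state witnessing admissibility. Since $d\,\mathrm{Tr}\rho^2\le2B$, its eigenvalues above $2000B/d$ have total weight at most $10^{-3}$. Moving this weight to $\mathbb I/d$ gives a state in $\mathcal K$ with risk at most $2\cdot10^{-3}$.

With $\beta=1000\ln B'$, let $\rho_S$ be the unique minimizer over $\mathcal K$ of
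$$F_S(\rho)=\hat L(\rho)+D(\rho\|\mathbb I/d)/\beta .$$
The regularizer lies in $[0,10^{-3}]$ on $\mathcal K$, so $\mathbb E\hat L(\rho_S)\le3\cdot10^{-3}$.

Let $S,S'$ differ in one example, with minimizers $\rho,\rho'$. Put $\bar\rho=(\rho+\rho')/2$ and $\chi=\frac12D(\rho\|\bar\rho)+\frac12D(\rho'\|\bar\rho)$. Then
$$F_S(\rho)\le F_S(\bar\rho)=\tfrac12F_S(\rho)+\tfrac12F_S(\rho')-\chi/\beta .$$
Adding the corresponding inequality for $S'$ and applying Pinsker's inequality gives
$$4\chi/\beta\le\|\rho-\rho'\|_1/N\le\sqrt{8\chi}/N .$$
Thus $\chi\le\beta^2/(2N^2)$. Monotonicity of the Petz–Rényi divergences in their order gives $\|\sqrt\rho-\sqrt\sigma\|_F^2\le-2\ln\mathrm{Tr}(\sqrt\rho\sqrt\sigma)\le D(\rho\|\sigma)$. Hence
$$\|\sqrt\rho-\sqrt{\rho'}\|_F^2\le4\chi\le\frac{2\beta^2}{N^2},\qquad\|\rho-\rho'\|_F^2\le\frac{4B'}{d}\,\|\sqrt\rho-\sqrt{\rho'}\|_F^2 .$$
The Efron–Stein inequality, applied entrywise, now yields
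$$\mathbb E\|\sqrt{\rho_S}-\mathbb E\sqrt{\rho_S}\|_F^2\le\frac{\beta^2}N,\qquad d\,\mathbb E\|\rho_S-\mathbb E\rho_S\|_F^2\le\frac{4B'\beta^2}N.\tag{D1}$$

**From scores to predictors.** Write $p_k=\mathrm{Tr}(E_k\rho_S)$. Given real scores $\hat p_k$, predict with their normalized positive part, or uniformly if that part vanishes. The resulting vector is within $2\|\hat p-p\|_1$ of $p$ in $\ell_1$ norm. The loss therefore increases by at most $\|\hat p-p\|_1$. We also use $\sum_k\|E_k\|_F^2\le d$, which implies $\sum_k\|E_k\|_F\le\sqrt{Kd}$.

**The first posterior.** Let $a=10^6K$, and let $\Gamma$ be a standard Gaussian vector in the real Hilbert space of Hermitian matrices. The hypothesis is $H=\rho_S+\Gamma/\sqrt{ad}$, with scores $\hat p_k=\mathrm{Tr}(E_kH)$. For every input, $\mathbb E\|\hat p-p\|_1\le\sqrt{K/a}=10^{-3}$.

The divergence from the same Gaussian centered at $H_0$ is $\frac12ad\|\rho_S-H_0\|_F^2$. For $H_0=0$, this is at most $aB'/2\le CKB$. For $H_0=\mathbb E\rho_S$, Eq. (D1) bounds its mean by $CKB\beta^2/N$.

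**The second posterior.** Let $a=\sqrt{Kd}$ and $j=4\cdot10^6$. The hypothesis consists of $j$ vectors $v_i=\sqrt{\rho_S}\,g_i+\xi_i/\sqrt a$, where the $g_i$ and $\xi_i$ are independent standard complex Gaussian vectors. The scores
$$\hat p_k=\frac1j\sum_iv_i^\dagger E_kv_i-\frac{\mathrm{Tr}E_k}{a}$$
are unbiased. Their standard deviations are
$$j^{-1/2}\big\|E_k^{1/2}(\rho_S+\mathbb I/a)E_k^{1/2}\big\|_F\le j^{-1/2}\big(p_k+\|E_k\|_F/a\big).$$
Thus $\mathbb E\|\hat p-p\|_1\le2/\sqrt j=10^{-3}$.

For the prior, replace $\sqrt{\rho_S}$ by a matrix $A_0$. Conditioning on the $g_i$ bounds the divergence by $ja\|\sqrt{\rho_S}-A_0\|_F^2$. For $A_0=0$, this equals $j\sqrt{Kd}$. For $A_0=\mathbb E\sqrt{\rho_S}$, its mean is at most $j\sqrt{Kd}\,\beta^2/N$.

Use the first posterior if $KB\le\sqrt{Kd}$ and the second otherwise. Since $\beta\le C\ln B$, the theorem follows. ∎

**Single labels.** If $|Y|=1$, output the label with the largest score. This is correct whenever the true label has $p_y\ge3/4$ and $\|\hat p-p\|_2<1/4$. Its loss is therefore at most $4\mathrm{Tr}(\ell_z\rho_S)+16\,\mathbb E\|\hat p-p\|_2^2$. The last expectation is at most $1/a$ for the first posterior and $2(1+d/a^2)/j$ for the second. Taking $a=10^6$ and $a=\sqrt d$, respectively, removes the dependence on $K$.

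**Other quantum priors.** For any full-rank $\sigma$, use the hypothesis $H=\rho+\sigma^{1/4}\Gamma\sigma^{1/4}/\sqrt a$. Since $\|\sigma^{1/4}E_k\sigma^{1/4}\|_F^2\le\mathrm{Tr}(\sigma E_k)$, we again have $\mathbb E\|\hat p-p\|_1\le\sqrt{K/a}$. The divergence from the centered Gaussian is
$$\tfrac a2\,\|\sigma^{-1/4}\rho\,\sigma^{-1/4}\|_F^2=\tfrac a2\,e^{\widetilde D_2(\rho\|\sigma)},$$
where $\widetilde D_2$ is the sandwiched Rényi divergence. A classical cost of $O(Ke^{\widetilde D_2})$ therefore suffices for every quantum prior.

## Appendix E: Sample complexities

*Proof of Corollary 5.* For the upper bounds, Markov's inequality shows that it suffices to make $\mathbb E\,\mathsf C\le1/6$. Theorem 4 achieves this with $N=C\kappa$ for a fixed prior and with $N=C\sqrt\kappa\ln B$ for distribution-dependent priors. In the quantum case, minimize $\hat L(\rho)$ subject to $\|W\|_F^2\le B$. Then $\mathbb E\hat L\le10^{-3}$, and Eq. (1) shows that $N=C\ln B$ suffices.

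Conversely, by Lemma 1 or Theorem 2, a successful learner has risk at most $1/3$ and divergence at most $N/6$ with probability at least $0.45$. Theorem 3(i) then gives $N_{\rm fix}\ge c\kappa_*$. Theorem 3(ii) with $\Lambda=N/6$ gives $c\kappa_*/N\le2N+C$, so $N_{\rm dist}\ge c\sqrt{\kappa_*}$.

Finally, let $u=\lfloor\log_2B\rfloor$. The states $|a\rangle\langle a|\otimes\mathbb I/2^{n-u}$ with $a\in\{0,1\}^u$ have $\|W\|_F^2\le B$. Let the input measure a uniformly chosen qubit $i\le u$, with label $a_i$, and draw $a$ uniformly. If $N\le u/10$, at least $0.9u$ bits are unseen. Given $S$, the losses on these bits are independent and have mean at least $1/2$. By Hoeffding's inequality, any learner has risk at most $1/3$ with probability at most $e^{-cu}<0.45$. Hence $N_{\rm q}\ge c\ln B$. ∎
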